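\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\bf #1.}\ }{\hfill$\blacksquare$\par\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{The Critical Exponent $N^2-N$ for Quantum Channels near the Identity:\\
When Effective Liouvillians Yield Completely Positive Maps}
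\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Replacing the propagator $T$ of a controlled open $N$-level system by an effective Liouvillian amounts to forming the real powers $T^t$. In view of deciding when these are physical, we determine their critical exponent near the identity. (i)~For every non-integer $t$ between $0$ and $N^2-N$, one fixed unital master equation with a single unbounded control has propagators arbitrarily close to the identity whose $t$-th power is not completely positive. (ii)~This lower bound is exact. In a neighbourhood of the identity depending only on $N$, every quantum channel has completely positive powers for all real $t\ge N^2-N$, whether or not its logarithm is of Kossakowski-Lindblad form. The size of the neighbourhood is not made explicit. (iii)~Already for one qubit, no uniform threshold exists if closeness to the identity is dropped, or if complete positivity is replaced by reachability under the given master equation.
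\end{abstract}

\section{Introduction}

Pulse sequences in open quantum systems are commonly summarised by an effective Liouvillian, i.e.\ by the logarithm of the propagator over one cycle. This logarithm need not be of Kossakowski-Lindblad form \cite{GKS76,Lind76}. The effective evolution then agrees with the true one after each full cycle, while in between it may fail to map states to states.

Dirr, Helmke, Kurniawan and Schulte-Herbr\"uggen \cite{DHKS} placed this problem in the theory of Lie semigroups. They showed that the effective Liouvillians of short evolutions remain in the Lie wedge of the system precisely when that wedge is a Lie semialgebra. For effective Liouvillians outside the wedge, they remarked that one can in general rely on the effective evolution only at discrete times \cite[Sec.~III\,D]{DHKS}. Here we ask how much more can be guaranteed.

Related work has concentrated on whether the effective evolution is completely positive at \emph{all} times. Wolf, Eisert, Cubitt and Cirac gave a test for this property \cite{WECC08}, see also \cite{WC08}. It was applied to periodically driven systems in \cite{SED20}, and its relation to high-frequency expansions was analysed in \cite{SDE21}. Channels near the identity are known to be exponentials of Kossakowski-Lindblad generators up to errors of second order, see, e.g., \cite{BK22}. For roots of completely positive maps we refer to \cite{BHMK}, and for later developments on Lie wedges to \cite{OMeara,WT26}.

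In matrix analysis, on the other hand, positivity of real powers often sets in at a \emph{critical exponent}. By a theorem of FitzGerald and Horn \cite{FH77}, the entrywise $t$-th power, $t>0$, preserves all positive semidefinite $N\times N$ matrices with non-negative entries if and only if $t$ is an integer or $t\ge N-2$. The same exponent governs ordinary powers of such matrices \cite{JLW11,GKR13}; non-symmetric matrices are treated in \cite{HJP17}. In quantum terms, the FitzGerald-Horn theorem settles the case of pure dephasing with non-negative coefficients, where all Kraus operators commute. For general channels near the identity, we are not aware of any earlier proof that a finite critical exponent exists. Convergence to a faithful stationary state does force complete positivity at large $t$, but the resulting bound depends on the spectral gap and diverges as the channel approaches the identity.

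We show that the critical exponent exists and equals $N^2-N$, the maximal number of non-zero Bohr frequencies. For one, two and three qubits this means $2$, $12$ and $56$ cycles.

\section*{Starting Point}

Throughout, let $N\ge2$ and
\[
d:=N^2-N .
\]
Consider a controlled master equation, lifted to superoperators,
\begin{equation}\label{eq:master}
\dot X=-\cL_u\circ X,\qquad X(0)=\id,\qquad \cL_u=\ri\ad_{H_u}+\Gamma ,
\end{equation}
where $\Gamma$ is a sum of terms
$\Gamma_V(\rho):=\frac12(V^\dagger V\rho+\rho V^\dagger V)-V\rho V^\dagger$.
If $T=X(t_{\rm eff})$ has no eigenvalue in $(-\infty,0]$, the principal logarithm defines
\[
\cL_{\rm eff}:=-\tfrac1{t_{\rm eff}}\log T,\qquad
T^t:=\exp(t\log T)=e^{-t\,t_{\rm eff}\cL_{\rm eff}} .
\]
Thus $t$ counts cycles. Call $t\ge0$ \emph{admissible} if $T^t$ is completely positive for all quantum channels $T$ in some neighbourhood of the identity. Our main result, Theorems~\ref{thm:lower} and \ref{thm:upper}, identifies the set of admissible exponents as
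\begin{equation}\label{eq:wallach}
\{0,1,\dots,d-1\}\;\cup\;[d,\infty),
\end{equation}
and shows that one neighbourhood serves all of them. Section~\ref{sec:fund} provides the tools, Section~\ref{sec:main} proves the two bounds, and Section~\ref{sec:limits} shows that two natural strengthenings fail.

\section{Fundamentals of Real Powers of Completely Positive Maps}\label{sec:fund}

\subsection{Choi Forms and a Normal Form}

For any $K\in\C^{N\times N}$ write $\Ad_K(\rho):=K\rho K^\dagger$. Given a linear map $S(\rho)=\sum_iX_i\rho Y_i^\dagger$ and a linear functional $\lambda$ on $\C^{N\times N}$, put
\[
S[\lambda]:=\sum_i\lambda(X_i)\overline{\lambda(Y_i)} .
\]
This is the quadratic form of the Choi matrix of $S$. Hence $S$ is completely positive if and only if $S[\lambda]\ge0$ for all $\lambda$ \cite{Choi75}. For $\lambda(X)=\langle\phi,X\psi\rangle$ one has $S[\lambda]=\langle\phi,S(\psi\psi^\dagger)\phi\rangle$, so these particular functionals test positivity.

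\begin{lemma}\label{lem:normal}
Let $\varepsilon>0$. Every completely positive map sufficiently close to the identity can be written as
\begin{equation}\label{eq:normal}
T=\Ad_{e^G}\circ\Big(\id+\sum_{a=1}^{N^2-1}\Ad_{V_a}\Big)
\end{equation}
with complex matrices $G,V_a$ of operator norm less than $\varepsilon$.
\end{lemma}

\begin{pf}
The Choi matrix of $T$ is close to that of $\id$, which has rank one. Its spectral decomposition therefore yields Kraus operators $K_0,\dots,K_{N^2-1}$ with $K_0$ close to $\one$ (after adjusting a phase) and all others close to $0$. Take $G:=\log K_0$ and $V_a:=K_0^{-1}K_a$.
\end{pf}

\subsection{Sums over a Real Number of Cycles}

For a polynomial $f$ in $g=(g_1,\dots,g_n)$ and an integer $t\ge0$, define
\[
\Lambda_{n,t}(f):=\sum_{\substack{g_1,\dots,g_n\ge1\\ g_1+\dots+g_n\le t}}f(g),
\]
where the sum runs over integers. For $n=0$ let $\Lambda_{0,t}(f):=f$. We use multi-index notation with $|\alpha|=\sum_j\alpha_j$.

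\begin{lemma}\label{lem:sums}
$\Lambda_{n,t}(f)$ is a polynomial in $t$. Its extension to real $t$ has the following properties.
\begin{enumerate}
\item[(a)] For $1\le n\le d+1$ there is $c>0$ such that
$\Lambda_{n,t}(|f|^2)\ge c\,(t-d)\|f\|^2$
for all $t\in[d,d+1]$ and all $f$ of degree at most $d+1-n$. Here $\|\cdot\|$ is any fixed norm on these polynomials.
\item[(b)] For every non-integer $t>0$ there is a real polynomial $f$ of degree at most $\lceil t\rceil$ with $\Lambda_{1,t}(f^2)<0$.
\item[(c)] For $t$ in a bounded set, $\Lambda_{n,t}(g^\gamma)$ and its first two $t$-derivatives are bounded in modulus by $C\,10^{\,n+|\gamma|}\gamma!$, with $C$ independent of $n$ and $\gamma$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $p_\alpha:=\prod_j\binom{g_j-1}{\alpha_j}$ and $q_\beta:=\prod_j\binom{g_j-1+\beta_j}{\beta_j}$. In one variable,
\[
p_\alpha q_\beta=\binom{\alpha+\beta}{\alpha}\binom{g-1+\beta}{\alpha+\beta},\qquad
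\sum_{g\ge1}\binom{g-1+\beta}{\alpha+\beta}z^g=\frac{z^{\alpha+1}}{(1-z)^{\alpha+\beta+1}} .
\]
Multiply $n$ such series and $(1-z)^{-1}$, and take the coefficient of $z^t$. This gives
\begin{equation}\label{eq:gram}
\Lambda_{n,t}(p_\alpha q_\beta)=\binom{\alpha+\beta}{\alpha}\binom{t+|\beta|}{n+|\alpha|+|\beta|}
\end{equation}
for all integers $t\ge0$. As the $p_\alpha$ form a basis, the case $\beta=0$ proves polynomial dependence on $t$.

Both $(p_\alpha)_{|\alpha|\le m}$ and $(q_\beta)_{|\beta|\le m}$ are bases of the polynomials of degree at most $m$. By Eqn.~\eqref{eq:gram}, the symmetric form $(f_1,f_2)\mapsto\Lambda_{n,t}(f_1f_2)$ has the matrix $D_1(t)\,B\,D_2(t)$ in this pair of bases, where $B$ is constant and
\[
D_1(t)=\operatorname{diag}\big(t(t-1)\cdots(t-n-|\alpha|+1)\big),\qquad
D_2(t)=\operatorname{diag}\big((t+1)\cdots(t+|\beta|)\big).
\]
For large integers $t$ the form is positive definite, so $B$ is invertible.

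(a) Take $m=d+1-n$. The form is non-degenerate for all $t>d$, hence positive definite there by continuity. On $(d,d+1]$ the inverse of its matrix is $O(1/(t-d))$, which gives the estimate.

(b) Take $n=1$ and $m=\lceil t\rceil$. Exactly one linear factor of $\det D_1\det D_2$ is negative, namely $t-m$, and none vanishes. So the determinant has the opposite sign to that of a positive definite form, and the form takes a negative value.

(c) In one variable, $e^{yg}=e^y\sum_k\binom{g-1}{k}(e^y-1)^k$ as power series in $y$. Hence $g^\gamma/\gamma!$ is a combination of $p_0,\dots,p_\gamma$ with non-negative coefficients, whose sum is the coefficient of $y^\gamma$ in $e^y/(2-e^y)$. Evaluation at $y=\frac12$ bounds this sum by $5\cdot2^\gamma$. In $n$ variables the bound is $5^n2^{|\gamma|}$. Moreover, $\Lambda_{n,t}(p_\alpha)=\binom{t}{n+|\alpha|}$. Cauchy's estimate for $(1+z)^t$ and its $t$-derivatives on $|z|=\frac12$ bounds this number and its first two derivatives by $C\,2^{n+|\alpha|}$. The assertion follows.
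\end{pf}

\subsection{Expansion in Words}

Let $T$ be as in Eqn.~\eqref{eq:normal} and put $\delta:=\ad_G$. A \emph{word of length $w$} is obtained from $\one$ by applying $w$ operations, each of which is either $\delta$ or left multiplication by some $V_a$. Apart from those which vanish because $\delta\one=0$, the words are
\[
W_{a,\alpha}:=\delta^{\alpha_1}\Big(V_{a_1}\,\delta^{\alpha_2}\big(V_{a_2}\cdots\delta^{\alpha_n}(V_{a_n})\big)\Big),
\qquad w=n+|\alpha| ,
\]
where $n\ge0$, $a=(a_1,\dots,a_n)$ and $\alpha\in\N_0^n$. The case $n=0$ is the word $\one$. There are at most $N^{2w}$ index pairs $(a,\alpha)$ of length $w$.

On the Banach space of complex families $x=(x_{a,\alpha})$ with finite norm
$\|x\|:=\sum20^{\,n+|\alpha|}|x_{a,\alpha}|$, define the Hermitian forms
\begin{equation}\label{eq:Q}
Q_t(x):=\sum_{n,a}\ \sum_{\alpha,\beta}\frac{\Lambda_{n,t}(g^{\alpha+\beta})}{\alpha!\,\beta!}\;x_{a,\alpha}\overline{x_{a,\beta}} .
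\end{equation}
They do not depend on $T$. By Lemma~\ref{lem:sums}(c) and $\binom{\alpha+\beta}{\alpha}\le2^{|\alpha|+|\beta|}$, the forms $Q_t$, $\partial_tQ_t$ and $\partial_t^2Q_t$ are bounded, uniformly for bounded $t$. For finitely supported $x$ one has
\begin{equation}\label{eq:Qsq}
Q_t(x)=\sum_{n,a}\Lambda_{n,t}(|f_a|^2),\qquad f_a(g):=\sum_\alpha x_{a,\alpha}\frac{g^\alpha}{\alpha!}.
\end{equation}
By density, $Q_t$ is therefore positive semidefinite on the whole space whenever $t\in\N_0$.

\begin{lemma}\label{lem:expansion}
If $G$ and the $V_a$ are small enough in terms of $N$, then for all real $t\ge0$ and all $\lambda$,
\[
\big(T^t\circ\Ad_{e^{-tG}}\big)[\lambda]=Q_t(x),\qquad x_{a,\alpha}:=\lambda(W_{a,\alpha}).
\]
\end{lemma}

\begin{pf}
If all norms are at most $\varepsilon$, a word of length $w$ has norm at most $(2\varepsilon)^w$. So $\|x\|<\infty$ for $40N^2\varepsilon<1$.

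For integer $t$, the map $T^t\circ\Ad_{e^{-tG}}$ is the product of the maps $\id+\sum_a\Ad_{e^{s\delta}V_a}$ with $s=1,\dots,t$ from left to right. Its Kraus operators are
\[
(e^{s_1\delta}V_{a_1})\cdots(e^{s_n\delta}V_{a_n})=\sum_\alpha\frac{g^\alpha}{\alpha!}W_{a,\alpha},
\qquad 1\le s_1<\dots<s_n\le t,
\]
where $g_j:=s_j-s_{j-1}$ and $s_0:=0$. This proves the identity for $t\in\N_0$.

Now replace $(G,V_a)$ by $(zG,zV_a)$ with real $z$. For small $\varepsilon$, both sides are power series in $z$ converging on $|z|\le1$. Their coefficients are polynomials in $t$. On the left this holds because $\log T$ vanishes at $z=0$, and on the right it holds by Lemma~\ref{lem:sums}. These polynomials agree on $\N_0$, hence everywhere.
\end{pf}

\subsection{Reduction of Long Words}

By Lemma~\ref{lem:sums}(a), words of length at most $d+1$ contribute positively to $Q_t$ for $d<t\le d+1$. It remains to control the longer words. Their smallness in norm is of no help, since the short words may be almost linearly dependent. What is needed is the following relative statement, which is the core of the upper bound.

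Call $G$ \emph{regular} if the $d$ differences $\gamma_i-\gamma_j$, $i\ne j$, of its eigenvalues are non-zero and pairwise distinct. Regular matrices are dense.

\begin{proposition}\label{prop:words}
For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $G$ is regular and $\|G\|,\|V_a\|<\varepsilon$, then each word of length $d+2$ is a linear combination of words of length at most $d+1$, with coefficients whose moduli sum to at most $\eta$.
\end{proposition}

\begin{pf}
Suppose that for some $\eta$ there is a sequence of counterexamples $(G^{(\nu)},V_a^{(\nu)})$ tending to zero.

\medskip\noindent
\emph{Step 1: a limit algebra.} Fix a free ultrafilter on $\N$. Let $\F$ be the field of complex sequences modulo equality on a set of the ultrafilter. The classes of bounded sequences form a valuation ring $\cO\subset\F$. Its maximal ideal $\fm$ consists of the classes with ultralimit $0$, and $\cO/\fm=\C$. The counterexamples define matrices $G,V_a$ with entries in $\fm$. Let $M\subset\F^{N\times N}$ be the $\cO$-span of all their words.

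Call the matrices $\delta^jV_a$ \emph{letters}. A product $(\delta^{\alpha_1}V_{a_1})\cdots(\delta^{\alpha_n}V_{a_n})$ is a \emph{monomial} with $n$ letters, \emph{order} $|\alpha|$ and \emph{weight} $n+|\alpha|$. By the Leibniz rule, words of length $w$ are integer combinations of monomials of weight $w$. The converse also holds, since left multiplication by $\delta X$ is the commutator of $\delta$ with left multiplication by $X$. Thus $M$ is a unital $\cO$-algebra, and $\delta$ is a derivation of it.

To see that $M$ is finitely generated, fix $\nu$ and let $X_0,X_1,\dots$ be the operations that build words, viewed as operators on $\C^{N^2}$. The map $\Psi(P):=\sum_iX_iPX_i^\dagger$ acts on a space of dimension $L:=N^4$ and tends to zero as $\nu\to\infty$. The Cayley-Hamilton theorem gives $\Psi^L=\sum_{j<L}c_j\Psi^j$ with $c_j\to0$. Applying this to the rank-one operator $|\one\rangle\langle\one|$ yields
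\[
\sum_{\text{length }W=L}|\lambda(W)|^2\le\max_j|c_j|\sum_{\text{length }W<L}|\lambda(W)|^2
\qquad\text{for all }\lambda .
\]
By duality, each word of length $L$ is a combination of shorter ones with coefficients tending to zero. Hence the words of length less than $L$ generate $M$, and all other words lie in $\fm M$.

A finitely generated torsion-free module over a valuation ring is free. So $M$ is free of rank at most $N^2$, and $A:=M/\fm M$ is a non-zero complex algebra with $\dim A\le N^2$. The derivation induced on $A$ has rank at most $d$, since $\ad_G$ has rank $d$ over $\F$ and vanishing of minors is preserved modulo $\fm$. Every letter $x$ satisfies $x^N=0$ in $A$, since the non-leading coefficients of its characteristic polynomial lie in $\fm$.

It suffices to prove that
\begin{equation}\label{eq:goal}
\text{all monomials of weight at least $d+2$ vanish in $A$.}
\end{equation}
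Indeed, Nakayama's lemma then shows that the words of length at most $d+1$ generate $M$. Each word of length $d+2$ lies in $\fm M$ and is thus a combination of these with coefficients in $\fm$. For all $\nu$ in a set of the ultrafilter, this contradicts the choice of the counterexamples.

\medskip\noindent
\emph{Step 2: grading.} Order the pairs (weight, number of letters) lexicographically. Filter $A$ by the spans of all monomials whose pair is at least a given one. This filtration is finite and multiplicative. Let $\cR$ be the associated bigraded algebra, $v_a$ the class of $V_a$ in bidegree $(1,1)$, and $\cR_n\subset\cR$ the span of the monomials with $n$ letters. The non-empty monomials span a nilpotent ideal of $A$, so $\cR_0=\C$.

The derivation $\delta$ induces a nilpotent derivation of $\cR$ which preserves each $\cR_n$. Passing to the graded algebra preserves the dimension and the relations $x^N=0$ for letters, and it does not increase the rank of $\delta$. With $h_n:=\dim\cR_n$ and $r_n:=\operatorname{rank}\delta|_{\cR_n}$ we thus have
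\begin{equation}\label{eq:budget}
\sum_{n\ge1}h_n\le N^2-1,\qquad \sum_{n\ge1}r_n\le d .
\end{equation}
If $\cR_n\ne0$, then $h_n\ge r_n+1$; in this case let $m_n$ be the largest order of a non-zero monomial in $\cR_n$. Since the filtration is finite, \eqref{eq:goal} follows once we show
\begin{equation}\label{eq:goal2}
n+m_n\le d+1\qquad\text{whenever $n\ge1$ and }\cR_n\ne0 .
\end{equation}
Fix such an $n$. Then also $\cR_j\ne0$ for all $j\le n$.

\medskip\noindent
\emph{Step 3: three inequalities.} We claim:
\begin{enumerate}
\item[(i)] $m_1\le r_1$, and $m_j\le m_{j-1}+r_j/2$ for $2\le j\le n$;
\item[(ii)] if $n\ge3$, then $m_n\le2(r_2+\dots+r_n)$;
\item[(iii)] if $n\ge N$, then $h_j\ge2$ for $1\le j<n$.
\end{enumerate}
By nilpotency, $\delta^{r_i+1}=0$ on $\cR_i$. In particular $m_1\le r_1$. For $j\ge2$, choose a non-zero monomial in $\cR_j$ of order $m_j$, with labels $a_1,\dots,a_j$. Choose a functional $\varphi$ on $\cR$ which is non-zero on it and vanishes in all other bidegrees. Then
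\[
F(s_1,\dots,s_j):=\varphi\big((e^{s_1\delta}v_{a_1})\cdots(e^{s_j\delta}v_{a_j})\big)
\]
is a non-zero homogeneous polynomial of degree $m_j$. Adding $\xi$ to a block of $i$ consecutive variables applies $e^{\xi\delta}$ to a factor in $\cR_i$. The result therefore has degree at most $r_i$ in $\xi$.

Suppose $k:=m_j-m_{j-1}>0$. Deleting the first or the last letter of a non-zero monomial in $\cR_j$ leaves order at most $m_{j-1}$. Hence $(s_1s_j)^k$ divides $F$. Adding $\xi$ to all $j$ variables then gives degree at least $2k$ in $\xi$. So $2k\le r_j$, which proves (i).

For (ii) take $j=n$. The indicator vectors of the blocks $\{1,\dots,i\}$, $2\le i\le n$, together with that of $\{2,\dots,n\}$, form a basis of $\C^n$. In the corresponding coordinates, the partial degrees of $F$ are at most $r_2,\dots,r_n$ and $r_{n-1}$. As $n-1\ge2$, this proves (ii).

For (iii) suppose $h_j=1$ with $j<n$, and take a non-zero product of letters $x_1\cdots x_n$. Any block of $j$ consecutive letters may be overwritten by any non-zero product of $j$ letters, as this only changes the product by a non-zero scalar. Overwrite positions $2,\dots,j+1$ by the content of positions $1,\dots,j$. After $j$ such steps the product starts with $x_1^{j+1}$, so $x_1^j\ne0$. Overwriting all blocks in turn by $x_1^j$ gives $x_1^n\ne0$. This contradicts $x_1^N=0$.

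\medskip\noindent
\emph{Step 4: counting.} For $n=1$, inequality \eqref{eq:goal2} follows from $m_1\le r_1\le d$.

Let $n\ge N$. For $2\le j<n$, (i) and (iii) give
\[
1+m_j-m_{j-1}\le1+\lfloor r_j/2\rfloor\le\max(1,r_j)\le h_j-1 .
\]
Moreover, $1+m_1\le h_1$ and $1+m_n-m_{n-1}\le h_n$. Summing and using Eqn.~\eqref{eq:budget}, we obtain
\[
n+m_n\le N^2-1-(n-2)\le d+1 .
\]

Let $3\le n<N$ and put $r:=r_2+\dots+r_n$. By (i), (ii) and Eqn.~\eqref{eq:budget},
\[
m_n\le r_1+r/2\le d-r/2\le d-m_n/4 .
\]
Hence $n+m_n\le N-1+4d/5$. This is less than $d+2$, because $d-5(N-3)=(N-3)^2+6>0$.

\medskip\noindent
\emph{Step 5: the case $n=2<N$.} Here $m_2\le r_1+r_2/2\le d-r_2/2$. So \eqref{eq:goal2} can fail only if $m_2=d$ and $r_2=0$. Assume this. As $\delta$ vanishes on $\cR_2$, each two-letter monomial of order $d$ equals $\pm(\delta^dv_a)v_b$, where $a,b$ are its labels. Fix $a,b$ for which this is non-zero. The matrices
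\[
\one,\quad\delta V_a,\ \dots,\ \delta^dV_a,\quad Y:=(\delta^dV_a)V_b
\]
have non-zero classes in different bidegrees of $\cR$. Hence they are linearly independent in $A$ and extend to an $\cO$-basis of $M$. Let $\lambda:M\to\cO$ be the coordinate functional of $Y$, extended $\F$-linearly to $\F^{N\times N}$.

Work in an eigenbasis of $G$ over $\F$, with eigenvalues $\gamma_i\in\fm$. The $d$ independent matrices $\delta V_a,\dots,\delta^dV_a$ span the range of $\ad_G$, which consists of all matrices with zero diagonal. Therefore
\[
\lambda(X)=\sum_iz_iX_{ii}\qquad\text{with}\qquad\sum_iz_i=\lambda(\one)=0 .
\]
For $i\ne j$ put
\[
B_{ij}:=\delta\prod_{k\ne l,\ (k,l)\ne(i,j)}(\delta-\gamma_k+\gamma_l)\;V_a .
\]
This is a multiple of the matrix unit $E_{ij}$, so
\[
\lambda(B_{ij}V_b)=z_i\tr(B_{ij}V_b),\qquad\lambda(V_bB_{ij})=z_j\tr(B_{ij}V_b).
\]
On the other hand, $B_{ij}\in\delta^dV_a+\fm M$. So the first of these two numbers has residue $1$ modulo $\fm$. The second has the same residue $\kappa$ as $\lambda(V_b\,\delta^dV_a)$, independently of $i$ and $j$. It follows that all $z_i$ are non-zero, and that $z_j/z_i$ lies in $\cO$ and has residue $\kappa$ for all $i\ne j$.

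Now $(z_2/z_1)(z_1/z_2)=1$ gives $\kappa^2=1$. Since $N\ge3$, the identity $(z_3/z_2)(z_2/z_1)=z_3/z_1$ gives $\kappa^2=\kappa$. Thus $\kappa=1$, and $0=\sum_iz_i/z_1$ has residue $N$. This contradiction completes the proof of \eqref{eq:goal2}.
\end{pf}

\noindent
\emph{Further Notes and References.} --- The forms in Lemma~\ref{lem:sums} belong to the Hahn polynomials on a discrete simplex \cite{KM75}, and the factorisation used there is an elementary substitute for their known norm formula. Counting dimensions of spaces of words is familiar from the quantum Wielandt inequality \cite{SPWC10}. The idea behind (iii), that slow growth forces a power to which Cayley-Hamilton applies, comes from work on lengths of matrix algebras \cite{Paz84,Pap97}. Those results concern linear spans, whereas Proposition~\ref{prop:words} also has to control the size of the coefficients.

\section{Developments in View of Effective Liouvillians}\label{sec:main}

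\subsection{The Lower Bound}

The examples consist of a short period of free relaxation followed by a pulse of small flip angle. Fix a real regular diagonal matrix $H$, e.g.\ $H=\operatorname{diag}(2,4,\dots,2^N)$, and consider Eqn.~\eqref{eq:master} with
\begin{equation}\label{eq:kicked}
\cL_u=\ri u\ad_H+\Gamma_V,\qquad u\in\R .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $t\in(0,d)$ be a non-integer and let $\mathcal N$ be a neighbourhood of the identity.
\begin{enumerate}
\item[(a)] Let $V$ be any Hermitian matrix with non-constant diagonal and without vanishing off-diagonal entries. Then the unital system \eqref{eq:kicked} has propagators $T\in\mathcal N$ of arbitrarily short duration such that $T^t$ is not completely positive.
\item[(b)] For a suitable complex matrix $V$, depending on $t$ and $\mathcal N$, the system \eqref{eq:kicked} has a propagator $T\in\mathcal N$ such that $T^t$ is not even positive.
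\end{enumerate}
In both cases a control with two constant pieces suffices.
\end{theorem}

\begin{pf}
(a) Since $\lceil t\rceil\le d$, Lemma~\ref{lem:sums}(b) provides a real polynomial $f$ of degree at most $d$ with $\Lambda_{1,t}(f^2)<0$.

The matrix $V$ has a non-zero component in each of the $d+1$ eigenspaces of $\ad_H$, and its component in the kernel is not a multiple of $\one$. By Vandermonde's determinant, the matrices $\one,V,\ad_HV,\dots,\ad_H^dV$ are linearly independent. For $0<\varepsilon<1$ we can thus choose $\lambda$ with $\lambda(\one)=0$ such that the numbers
\[
y_j:=\lambda\big((-\ri\varepsilon\ad_H)^jV\big)
\]
satisfy $y_j=f^{(j)}(0)$ for $0\le j\le d$. The span of $V,\dots,\ad_H^dV$ is invariant under $\ad_H$. Hence $|y_j|\le C^j\varepsilon^{j-d}$ for $j>d$, with $C$ independent of $\varepsilon$. Regard $y$ as a family supported on $n=1$, $a=(1)$. Then Eqn.~\eqref{eq:Qsq} and the boundedness of $Q_t$ give $Q_t(y)\to\Lambda_{1,t}(f^2)$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $Q_t(y)<0$, that $\Ad_{e^{-\ri\varepsilon H}}$ is interior to $\mathcal N$, and that Lemma~\ref{lem:expansion} applies for $G$ near $-\ri\varepsilon H$.

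As $\tau\to0$, we have
\[
T_\tau:=\Ad_{e^{-\ri\varepsilon H}}\circ\, e^{-\tau\Gamma_V}
=\Ad_{e^G}\circ\big(\id+\Ad_{\sqrt\tau V}\big)+O(\tau^2),
\]
where $G:=\log(e^{-\ri\varepsilon H}e^{-\tau V^\dagger V/2})=-\ri\varepsilon H+O(\tau)$. Apply Lemma~\ref{lem:expansion} to the first term on the right. The block $n=0$ of Eqn.~\eqref{eq:Q} vanishes because $\lambda(\one)=0$, and the blocks $n\ge2$ contribute $O(\tau^2)$. Since $T\mapsto T^t$ is smooth,
\begin{equation}\label{eq:first}
\big(T_\tau^t\circ\Ad_{e^{-tG}}\big)[\lambda]=\tau\,Q_t(y)+O(\tau^2)<0
\end{equation}
for small $\tau>0$. Hence $T_\tau^t$ is not completely positive.

Finally, $T_\tau$ is the limit for $\tau'\to0$ of the propagators obtained from $u=0$ for a time $\tau$, followed by $u=\varepsilon/\tau'$ for a time $\tau'$. The strict inequality persists for small $\tau'$.

(b) Keep $V$, $\varepsilon$ and $\lambda$ from part (a). Choose orthogonal vectors $\phi,\psi$ without zero entries, and put
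\[
\lambda'(X):=\langle\phi,X\psi\rangle,\qquad
V'_{kl}:=\frac{V_{kl}\,\lambda(E_{kl})}{\overline{\phi_k}\,\psi_l}.
\]
Then $\lambda'(\one)=0$, and the pair $(\lambda',V')$ produces the same numbers $y_j$ as $(\lambda,V)$. The derivation of Eqn.~\eqref{eq:first} did not use Hermiticity, so it applies to $(\lambda',V')$. As $\lambda'$ tests positivity, the claim follows.
\end{pf}

\subsection{The Matching Upper Bound}

\begin{theorem}\label{thm:upper}
For every $N\ge2$ there is $\varepsilon_N>0$ with the following property. If $T$ is a completely positive map on $\C^{N\times N}$ with $\|T-\id\|<\varepsilon_N$, then $T^t$ is completely positive for all real $t\ge N^2-N$. If $T$ is a quantum channel, so are these powers.
\end{theorem}

\begin{pf}
Trace preservation passes to $T^t$ through the binomial series. As $T^{t+1}=T\circ T^t$, it suffices to treat $t=d+\sigma$ with $0<\sigma\le1$. Split a family $x$ as $x'+x''$, where $x'$ contains the entries of length at most $d+1$.

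First we show that there is $\theta>0$, depending only on $N$, such that
\begin{equation}\label{eq:cone}
\|x''\|\le\theta\|x'\|\quad\Longrightarrow\quad Q_{d+\sigma}(x)\ge0\ \text{ for all }\sigma\in(0,1].
\end{equation}
By Lemma~\ref{lem:sums}(a) and Eqn.~\eqref{eq:Qsq}, there is $c>0$ with $Q_{d+\sigma}(x')\ge c\,\sigma\|x'\|^2$. Let $C$ bound the norms of the sesquilinear forms $Q_t$ and $\partial_t^2Q_t$ on $[d,d+1]$. Put
\[
\sigma_0:=\min\Big(1,\frac{c}{8C}\Big),\qquad\theta:=\min\Big(1,\frac{c\,\sigma_0}{6C}\Big).
\]
For $\sigma_0\le\sigma\le1$ we obtain
\[
\frac{Q_{d+\sigma}(x)}{\sigma}\ge\Big(c-\frac{3C\theta}{\sigma_0}\Big)\|x'\|^2\ge\frac c2\|x'\|^2 .
\]
For $\sigma<\sigma_0$, Taylor's formula shows that $Q_{d+\sigma}(x)/\sigma$ differs from $Q_d(x)/\sigma+\partial_tQ_t(x)|_{t=d}$ by at most $\frac12C\sigma\|x\|^2$. The same holds with $\sigma_0$ in place of $\sigma$. Since $d$ is an integer, $Q_d(x)\ge0$, and therefore
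\[
\frac{Q_{d+\sigma}(x)}{\sigma}\ge\frac{Q_{d+\sigma_0}(x)}{\sigma_0}-C\sigma_0\|x\|^2
\ge\Big(\frac c2-4C\sigma_0\Big)\|x'\|^2\ge0 .
\]
This proves \eqref{eq:cone}.

Next choose $\eta\in(0,1)$ so small that
\[
\sum_{w\ge d+2}(20N^2)^w\,\eta^{\lfloor w/(d+2)\rfloor}\le\theta .
\]
Choose $\varepsilon$ as in Proposition~\ref{prop:words} and small enough for Lemma~\ref{lem:expansion}. Then choose $\varepsilon_N$ such that Lemma~\ref{lem:normal} applies with this $\varepsilon$. As complete positivity is a closed condition, we may assume that $G$ is regular.

Given $\lambda$, put $x_{a,\alpha}:=\lambda(W_{a,\alpha})$, and let $\mu_w$ be the maximum of $|\lambda(W)|$ over the words of length $w$. Clearly $\mu_w\le\|x'\|$ for $w\le d+1$. For $w\ge d+2$, apply Proposition~\ref{prop:words} to the word formed by the first $d+2$ operations. This gives
\[
\mu_w\le\eta\max_{w-d-2\le j<w}\mu_j ,
\]
and by induction $\mu_w\le\eta^{\lfloor w/(d+2)\rfloor}\|x'\|$. Hence $\|x''\|\le\theta\|x'\|$. By \eqref{eq:cone} and Lemma~\ref{lem:expansion}, the map $T^t\circ\Ad_{e^{-tG}}$ is completely positive. Composing with $\Ad_{e^{tG}}$ shows the same for $T^t$.
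\end{pf}

Together, the two theorems establish \eqref{eq:wallach}. For master equations they read as follows, where $\|\cdot\|$ denotes an operator norm on superoperators.

\begin{corollary}\label{cor:eff}
Suppose that a control of Eqn.~\eqref{eq:master} satisfies
$\int_0^{t_{\rm eff}}\|\cL_{u(s)}\|\,ds<\log(1+\varepsilon_N)$.
Then $e^{-s\cL_{\rm eff}}$ is a quantum channel for all
\[
s\ge(N^2-N)\,t_{\rm eff}.
\]
The factor $N^2-N$ cannot be lowered, however small the bound on the integral is chosen.
\end{corollary}

\begin{pf}
The Dyson series gives $\|X(t_{\rm eff})-\id\|<\varepsilon_N$, so Theorem~\ref{thm:upper} applies. For the controls in the proof of Theorem~\ref{thm:lower}(a), the integral is $O(\varepsilon+\tau+\tau')$.
\end{pf}

\section{Relation to Large Pulses and Reachable Sets}\label{sec:limits}

\subsection{Large Flip Angles}

Weak relaxation alone does not suffice for Theorem~\ref{thm:upper}.

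\begin{proposition}\label{prop:large}
Let $\tau>0$, and let $t>0$ be a non-integer. For a suitable angle $\vartheta$, the qubit channel
\[
T=\Ad_{e^{-\ri\vartheta\sigma_z/2}}\circ\exp\big(-\tfrac\tau4\ad^2_{\sigma_x}\big)
\]
has no eigenvalue in $(-\infty,0]$, and $T^t$ is not positive.
\end{proposition}

\begin{pf}
On Bloch vectors, $T$ multiplies the $z$-component by $e^{-\tau}$ and acts on the $xy$-plane as $e^{-\tau/2}E$. Here $E$ is $\operatorname{diag}(e^{\tau/2},e^{-\tau/2})$ followed by the rotation through $\vartheta$. So $\det E=1$ and $\tr E=2\cos\vartheta\cosh(\tau/2)$. For each $\omega\in(0,\pi)$ we can choose $\vartheta$ such that $E$ has the eigenvalues $e^{\pm\ri\omega}$. Then
\[
E^t=\cos(t\omega)\,\one+\frac{\sin(t\omega)}{\sin\omega}\,(E-\cos\omega\,\one).
\]
As $\|E-\cos\omega\,\one\|\ge e^{\tau/2}-1$ and $\sin(t\pi)\ne0$, the norm of $E^t$ diverges for $\omega\to\pi$. Hence $T^t$ eventually fails to preserve the Bloch ball.
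\end{pf}

\subsection{Complete Positivity versus Reachability}

In \cite{DHKS}, an effective evolution counts as physical when it is consistent with the given master equation. For a single time $t$, this suggests the stronger requirement that $T^t$ lie in the closure $\overline{\mathbf P}_\Sigma$ of the semigroup of all propagators of that equation. Under this requirement, only the integers can be guaranteed on a whole neighbourhood of the identity.

Consider a qubit with bounded controls which relaxes isotropically towards a pure state,
\begin{equation}\label{eq:qubit}
H_u=\tfrac12(u_1\sigma_x+u_2\sigma_y),\quad u_1^2+u_2^2\le1,\qquad
\Gamma(\rho)=\rho-\tr(\rho)E_{11}.
\end{equation}
Note that $\Gamma=\Gamma_{E_{11}}+\Gamma_{E_{12}}$.

\begin{theorem}\label{thm:reach}
The system \eqref{eq:qubit} has propagators $T_\varepsilon$ of duration $2\pi\sin\varepsilon$ with the following property. For every non-integer $t>0$, one has $T_\varepsilon^t\notin\overline{\mathbf P}_\Sigma$ for all sufficiently small $\varepsilon>0$.
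\end{theorem}

\begin{pf}
The Bloch vector obeys $\dot{\mathbf r}=(u_1,u_2,0)\times\mathbf r-\mathbf r+e_3$. Let $\Theta(s)\in SO(3)$ be the rotation generated by the control alone, and put $\mathbf n(s):=\Theta(s)^{-1}e_3$. The propagator at time $\tau$ is
\begin{equation}\label{eq:affine}
\mathbf r\mapsto e^{-\tau}\Theta(\tau)(\mathbf r+\mathbf b),\qquad
\mathbf b=\int_0^\tau e^s\,\mathbf n(s)\,ds .
\end{equation}
The curves $\mathbf n$ that occur are exactly the curves on the unit sphere which start at $e_3$ and have speed at most one. Since the control has no $z$-component, the tangent vectors $\Theta^{-1}e_1$ and $\Theta^{-1}e_2$ are parallel along $\mathbf n$.

Suppose $\mathbf n$ is closed and stays near a unit vector $\mathbf c$. Let $w$ be its projection onto the oriented plane $\mathbf c^\perp\cong\C$. By the Gauss-Bonnet theorem, $\Theta(\tau)^{-1}$ is the rotation about $e_3$ through the signed enclosed area
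\begin{equation}\label{eq:area}
\mathcal A=\int_0^\tau\frac{\operatorname{Im}(\bar w\dot w)}{1+\mathbf c\cdot\mathbf n}\,ds .
\end{equation}

Define $T_\varepsilon$ by letting $\mathbf n$ run once at unit speed, in the positive sense, along a circle through $e_3$ with geodesic radius $\varepsilon$ and centre $\mathbf c$. Then
\[
\tau=2\pi\sin\varepsilon,\qquad\mathcal A=2\pi(1-\cos\varepsilon),\qquad
\mathbf c\cdot\mathbf b=(e^\tau-1)\cos\varepsilon .
\]
With $B:=e^\tau\Theta(\tau)^{-1}$, the power $T_\varepsilon^t$ is the map $\mathbf r\mapsto B^{-t}(\mathbf r+\mathbf b_t)$, where $\mathbf b_t:=(B^t-\one)(B-\one)^{-1}\mathbf b$. The function $k(\zeta):=(e^{t\zeta}-1)/(e^\zeta-1)$ is analytic near $0$. To obtain $\mathbf b_t$, one multiplies the $e_3$-component of $\mathbf b$ by $k(\tau)$ and its $xy$-component, viewed as a complex number, by $k(\tau+\ri\mathcal A)$. Both this $xy$-component and $\mathcal A$ are $O(\varepsilon^2)$. Hence $\mathbf b_t=k(\tau)\mathbf b+O(\varepsilon^4)$, and
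\begin{equation}\label{eq:bt}
\mathbf c\cdot\mathbf b_t=(e^{t\tau}-1)\cos\varepsilon+O(\varepsilon^4).
\end{equation}

Assume that $T_\varepsilon^t\in\overline{\mathbf P}_\Sigma$ along a sequence $\varepsilon\to0$. By Eqn.~\eqref{eq:affine}, the durations of approximating propagators converge to $t\tau$. As the control set is compact and convex, a weak limit of their controls has exactly the propagator $T_\varepsilon^t$. Let $\tilde{\mathbf n}$ be its curve, with projection $\tilde w$.

This curve is closed, since $\Theta(\tau)^t$ fixes $e_3$, and it stays within $O(\varepsilon)$ of $\mathbf c$. Its area is congruent to $t\mathcal A$ modulo $2\pi$. As both numbers are $O(\varepsilon^2)$, they are equal. Moreover, Eqn.~\eqref{eq:bt} gives
\begin{equation}\label{eq:moment}
\int_0^{t\tau}\frac{e^s\,|\tilde w|^2}{1+\mathbf c\cdot\tilde{\mathbf n}}\,ds
=\int_0^{t\tau}e^s(1-\mathbf c\cdot\tilde{\mathbf n})\,ds=\pi t\,\varepsilon^3+O(\varepsilon^4).
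\end{equation}
Rescale by putting $z(s):=\tilde w(\varepsilon s)/\varepsilon$ on $[0,\ell]$, where $\ell:=t\tau/\varepsilon\to2\pi t$. Then $|\dot z|\le1$, $z(\ell)=z(0)$ and $|z(0)|\to1$. By Eqns.~\eqref{eq:area} and \eqref{eq:moment}, both $\int\operatorname{Im}(\bar z\dot z)$ and $\int|z|^2$ tend to $2\pi t$. Therefore
\[
\int_0^\ell|\dot z-\ri z|^2\,ds\le\ell+\int_0^\ell|z|^2\,ds-2\int_0^\ell\operatorname{Im}(\bar z\dot z)\,ds\;\longrightarrow\;0 .
\]
It follows that $z(\ell)-e^{\ri\ell}z(0)\to0$. Since $z$ is closed and $|z(0)|\to1$, we get $e^{2\pi\ri t}=1$. This contradicts the choice of $t$.
\end{pf}

\section*{Conclusions}

For propagators close to the identity, the discrete set of valid times considered in \cite{DHKS} can be enlarged by a half-line, provided that validity means complete positivity. The effective evolution is a quantum channel at every time after $N^2-N$ cycles. This requires neither a Lie-semialgebra structure nor a spectral gap, and the propagator need not be Markovian. No further exponent can be added in general: a single control Hamiltonian and a single double-commutator term already exclude every smaller non-integer.

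If validity means reachability under the given master equation, the restriction to whole cycles cannot be improved uniformly, even for one qubit with bounded controls.

Our proof of Theorem~\ref{thm:upper} gives no value for the radius $\varepsilon_N$. An explicit version of Proposition~\ref{prop:words} is the main ingredient missing for such an estimate, which would make Corollary~\ref{cor:eff} directly applicable to a given pulse sequence.

\begin{thebibliography}{99}

\bibitem{GKS76} V.~Gorini, A.~Kossakowski, and E.~C.~G.~Sudarshan, J. Math. Phys. \textbf{17}, 821 (1976).

\bibitem{Lind76} G.~Lindblad, Commun. Math. Phys. \textbf{48}, 119 (1976).

\bibitem{DHKS} G.~Dirr, U.~Helmke, I.~Kurniawan, and T.~Schulte-Herbr\"uggen, \emph{Lie-semigroup structures for reachability and control of open quantum systems}, Rep. Math. Phys. \textbf{64}, 93 (2009), arXiv:0811.3906.

\bibitem{WECC08} M.~M.~Wolf, J.~Eisert, T.~S.~Cubitt, and J.~I.~Cirac, \emph{Assessing non-Markovian quantum dynamics}, Phys. Rev. Lett. \textbf{101}, 150402 (2008).

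\bibitem{WC08} M.~M.~Wolf and J.~I.~Cirac, \emph{Dividing quantum channels}, Commun. Math. Phys. \textbf{279}, 147 (2008).

\bibitem{SED20} A.~Schnell, A.~Eckardt, and S.~Denisov, \emph{Is there a Floquet Lindbladian?}, arXiv:1809.11121.

\bibitem{SDE21} A.~Schnell, S.~Denisov, and A.~Eckardt, \emph{High-frequency expansions for time-periodic Lindblad generators}, arXiv:2107.10054.

\bibitem{BK22} R.~Blume-Kohout, M.~P.~da Silva, E.~Nielsen, T.~Proctor, K.~Rudinger, M.~Sarovar, and K.~Young, \emph{A taxonomy of small Markovian errors}, arXiv:2103.01928.

\bibitem{BHMK} B.~V.~R.~Bhat, R.~Hillier, N.~Mallick, and Vijaya Kumar U., \emph{Roots of completely positive maps}, arXiv:1812.08123.

\bibitem{OMeara} C.~O'Meara, \emph{A Lie theoretic framework for controlling open quantum systems}, arXiv:2510.04719.

\bibitem{WT26} Y.~Wang and D.~Thakkar, \emph{The geometry of dissipative complexity: a Levi-type decomposition theorem for Markovian quantum dynamics via Lie wedges and invariant cones}, arXiv:2608.27330.

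\bibitem{FH77} C.~H.~FitzGerald and R.~A.~Horn, \emph{On fractional Hadamard powers of positive definite matrices}, J. Math. Anal. Appl. \textbf{61}, 633 (1977).

\bibitem{JLW11} C.~R.~Johnson, B.~Lins, and O.~Walch, \emph{The critical exponent for continuous conventional powers of doubly nonnegative matrices}, Linear Algebra Appl. \textbf{435}, 2175 (2011).

\bibitem{GKR13} D.~Guillot, A.~Khare, and B.~Rajaratnam, \emph{The critical exponent conjecture for powers of doubly nonnegative matrices}, Linear Algebra Appl. \textbf{439}, 2422 (2013).

\bibitem{HJP17} X.~Han, C.~R.~Johnson, and P.~Paparella, \emph{The critical exponent for generalized doubly nonnegative matrices}, arXiv:1407.7059.

\bibitem{Choi75} M.-D.~Choi, Linear Algebra Appl. \textbf{10}, 285 (1975).

\bibitem{KM75} S.~Karlin and J.~McGregor, \emph{Linear growth models with many types and multidimensional Hahn polynomials}, in \emph{Theory and Application of Special Functions} (Academic Press, 1975).

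\bibitem{SPWC10} M.~Sanz, D.~P\'erez-Garc\'ia, M.~M.~Wolf, and J.~I.~Cirac, \emph{A quantum version of Wielandt's inequality}, arXiv:0909.5347.

\bibitem{Paz84} A.~Paz, Linear Multilinear Algebra \textbf{15}, 161 (1984).

\bibitem{Pap97} C.~J.~Pappacena, J. Algebra \textbf{197}, 535 (1997).

\end{thebibliography}

\end{document}
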